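# Two-sided thick restarting with ordinary Ritz vectors finds interior eigenvalues and can be much faster than harmonic restarting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the thick-restarted weighted Golub-Kahan-Lanczos algorithm for the linear response eigenvalue problem (LREP), and with it the thick-restart Lanczos method for symmetric matrices, when the target lies inside the spectrum. Arithmetic is exact, and each restart keeps a prescribed number of vectors on each side of the target. Ordinary Ritz vectors are commonly considered unsuitable for this purpose. We prove that they work for every initial vector. Within an explicit number of cycles, the search space simultaneously approximates the corresponding eigenvectors present in the initial vector, except possibly the outermost one on each side. We also prove an asymptotic lower bound for restarts with harmonic Ritz vectors. It holds for almost every initial vector when the spectrum is sufficiently dense. Consider an LREP with positive eigenvalues $1,\dots,n$, fixed storage, and a fixed wanted eigenvalue with more eigenvalues below it than there are kept vectors. As the tolerance tends to zero, the Ritz restart needs $O(n^2)$ cycles per digit and the harmonic restart needs $\Omega(n^4)$.

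**Key words.** linear response eigenvalue problem, interior eigenvalues, thick restart, harmonic Ritz vectors, global convergence

## 1. Introduction

This paper is concerned with interior eigenvalues of the linear response eigenvalue problem (LREP)

$$
\mathbf Hz=\begin{bmatrix}0&K\\ M&0\end{bmatrix}z=\lambda z, \tag{1.1}
$$

with symmetric positive definite $K,M\in\mathbb R^{n\times n}$; see [6]. The numbers $\lambda^2$ are the eigenvalues of $A=KM$, which is self-adjoint in the $M$-inner product. After a shift, every symmetric matrix has this form with $M=I$. Our results therefore also apply to the symmetric thick-restart Lanczos and Krylov-Schur methods [14, 17].

Zhong and Xu [19] solve (1.1) by a weighted Golub-Kahan-Lanczos process (wGKL). Zhong and Chen [18] add a harmonic version with thick restarting and ask which version is better for interior eigenvalues. For the target $0$ they find that the ordinary Ritz values are the more accurate ones. That target is interior for $\mathbf H$ but exterior for $A$. Here we take up their question for the restarted algorithms and for a target $\tau$ inside the spectrum of $A$.

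The standard advice in this situation is to restart with harmonic Ritz vectors [1, 11, 12], [5, Sec. 3.2], or to move the wanted eigenvalues to the exterior with a filter [10]. An interior Ritz value may be spurious, and it may push a good approximation out of the kept set. The global convergence proofs that we know [2, 3, 13] use the monotonicity of extreme or harmonic Ritz values. Interior Ritz values are not monotone, and we are not aware of a convergence theorem for restarts based on them.

We prove two results, both in exact arithmetic. Let $d$ be the number of new steps per cycle and $L$ the length of the spectral interval of $A$.

- **Ritz restart (Theorem 3.1).** Keep $s_-$ Ritz vectors below the target and $s_+$ above it. Among the eigenvalues present in the initial vector, take the nearest $s_-$ below and $s_+$ above the target, assuming that they exist. Then all but the two outermost are found simultaneously. For one such eigenvalue, the search space reaches the accuracy $tol$ within
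$$
O\Big(1+\frac{\omega L}{d^2\delta^2}\Big)\Big(\log\frac1{tol}+\text{a start-up term}\Big)
$$
cycles. Here $\omega$ is its distance to the nearer end of the spectrum and $\delta$ is its distance to the nearer of the two outermost eigenvalues. The start-up term is explicit.

- **Harmonic restart (Theorem 4.1).** Keep $s$ harmonic Ritz vectors, with a split between the two sides that is eventually fixed. Suppose that the spectrum fills its interval on the scale $L/d^2$, and that more than $s$ eigenvalues lie within distance $\Delta$ on each side of the wanted one. Then, for almost every initial vector, asymptotically at least
$$
\frac{L^2}{32\,d^4\Delta^2}\log\frac1{tol}
$$
cycles are needed.

When $\Delta$ is comparable to $\delta$ and $d\delta\le\sqrt{\omega L}$, the ratio of the two counts is of order $L/(d^2\omega)$. It is large for interior eigenvalues in the low part of a wide spectrum, and in that regime the standard advice is reversed.

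Section 2 collects preliminaries. Section 3 analyzes the Ritz restart and Section 4 the harmonic restart. Section 5 gives two examples, which show the separation and the sharpness of Theorem 3.1.

All inner products, norms and angles of vectors refer to $(x,y)=x^TMy$. We write $\mathbb P_k$ for the polynomials of degree at most $k$ and $C_k$ for the Chebyshev polynomial of the first kind. Sums over shifts count multiplicities.

## 2. Preliminaries

Started from a unit vector $v$, $m$ steps of wGKL [19] give

$$
MX_m=Y_mB_m,\qquad KY_m=X_mB_m^T+\hat x\,e_m^T. \tag{2.1}
$$

Here $X_m$ is $M$-orthonormal, $Y_m$ is $K$-orthonormal, $X_m^TM\hat x=0$, and $B_m$ is upper bidiagonal. Hence $AX_m=X_mB_m^TB_m+\hat xe_m^TB_m$. So wGKL is the Lanczos process for $A$, and the Ritz values are the squared singular values of $B_m$.

Let $\mathcal S$ be the set of eigenvalues $a$ of $A$ on whose eigenspace $v$ has a nonzero projection. Let $\mu(\{a\})$ be the squared length of this projection and $v_a$ the normalized projection. We identify a polynomial $f$ with the vector $f(A)v$, so that $(f,g)=\int fg\,d\mu$. We assume throughout that $\mathcal S$ has more than $m$ points. Otherwise the first cycle already contains every $v_a$.

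The next lemma restates classical facts on the orthogonal polynomials of the measure $p^2\mu$ [15, Ch. III].

**LEMMA 2.1.** *Let the real polynomial $p$ be nonzero at more than $m$ points of $\mathcal S$. Let $\theta_1,\dots,\theta_m$ be the Ritz values of $A$ from $p\,\mathbb P_{m-1}$, and put $q=p\prod_j(x-\theta_j)$. Then $q\perp p\,\mathbb P_{m-1}$, and $q/(x-\theta_j)$ is a Ritz vector for $\theta_j$. The $\theta_j$ are distinct. Each of the $m+1$ open intervals into which they divide $\mathbb R$ contains a point of $\mathcal S$ at which $p\neq0$.*

In particular, $q$ and its divisors are again nonzero at more than $m$ points of $\mathcal S$. The restarted processes below therefore never break down.

If $\tau$ is not an eigenvalue, a harmonic Ritz pair $(\theta,u)$ from a subspace $\mathcal V$ is defined by $u\in\mathcal V$ and $Au-\theta u\perp(A-\tau I)\mathcal V$. Equivalently, $\nu=1/(\theta-\tau)$ is a Ritz value of $(A-\tau I)^{-1}$ from $(A-\tau I)\mathcal V$. We allow $\nu=0$. For $\tau=0$ this is the extraction used in [18].

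## 3. Thick restarting with Ritz vectors

### 3.1. The principle of the algorithm

We use the Ritz augmentation of Baglama and Reichel [4] with a two-sided selection.

**ALGORITHM 1 (Ritz restart).**

1. Choose $v$, a target $\tau$, and integers $s_-,s_+,d\ge1$. Put $s=s_-+s_+$ and $m=s+d$.
2. Run wGKL until (2.1) holds with $m$ columns.
3. Compute an SVD of $B_m$. Select $s$ consecutive Ritz values: the $s_-$ largest below $\tau$ and the $s_+$ smallest in $[\tau,\infty)$. If one side has too few, take all of them and fill up from the other side.
4. Let $\Phi$ and $\Psi$ hold the selected left and right singular vectors. Continue in Step 2 from $[X_m\Psi,\ \hat x/\|\hat x\|]$ and $Y_m\Phi$.

After a restart, the first new column of $Y$ is orthogonalized against $Y_m\Phi$, and $B_m$ is upper triangular.

We call the $d$ discarded Ritz values of a cycle its *shifts*. Let $p_t$ be the monic polynomial whose zeros are the shifts of cycles $1,\dots,t$. Let $\chi_t$ be the monic polynomial whose zeros are the values selected in cycle $t$. Put $p_0=\chi_0=1$. By Lemma 2.1, the selected Ritz vectors span $p_t\mathbb P_{s-1}$, so the search space of cycle $t$ is $\mathcal V_t=p_{t-1}\mathbb P_{m-1}$. We define

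$$
\Lambda_t=\|p_t\chi_t\|,\qquad q_t=\frac{p_t\chi_t}{\Lambda_t},\qquad h_t(x)=\log\frac{|p_t(x)|}{\Lambda_t}.
$$

Then $h_0=0$, and $q_t$ is a unit vector orthogonal to $\mathcal V_t$ for $t\ge1$.

### 3.2. Convergence analysis

**THEOREM 3.1.** *Suppose that $\mathcal S$ has at least $s_-$ points below $\tau$ and at least $s_+$ points in $[\tau,\infty)$. Counting away from $\tau$, let $a_-$ be the $s_-$-th of the former and $a_+$ the $s_+$-th of the latter. Let $\alpha\le\beta$ be points of $\mathcal S$ in $(a_-,a_+)$, and call the points of $\mathcal S\cap[\alpha,\beta]$ wanted. Put*

$$
L=\max\mathcal S-\min\mathcal S,\qquad \omega=\min\{\beta-\min\mathcal S,\ \max\mathcal S-\alpha\},
$$
$$
\delta=\min\{\alpha-a_-,\ a_+-\beta\},\qquad w=\beta-\alpha .
$$

*Let $c$ be the smallest of the numbers $(v,v_a)$ with $a$ wanted. Let $\gamma$ be the smallest distance from a wanted point to another point of $\mathcal S$. Then for every $tol\in(0,1)$, Algorithm 1 has a cycle*

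$$
t\le\Big[352\,\frac{\omega L}{d^2\delta^2}+88\Big(1+\frac w\delta\Big)^2\Big]\Big[\log\frac1{c\cdot tol}+(2s+2)\log\frac{21L}{\gamma}\Big] \tag{3.1}
$$

*at which $\tan\angle(v_a,\mathcal V_t)\le tol$ for all wanted $a$ simultaneously.*

The proof does not look for progress in each cycle. It compares two estimates for the whole sequence of shifts. As long as the tolerance is not met, certain sums over the shifts stay bounded independently of the number of cycles (Lemma 3.4). On the other hand, $q_t$ grows geometrically at a complex point near the wanted interval (Lemma 3.5), which forces those sums to grow linearly.

By an affine change of variable we assume $\min\mathcal S=0$ and $\max\mathcal S=1$ until the theorem is proved. Note that $\gamma\le\delta$ and $w+\delta\le\omega\le1$.

**LEMMA 3.2.** *Every shift lies in $(0,a_-)$ or in $(a_+,1)$; we call it a left or a right shift accordingly. If cycle $t$ has right shifts and $\xi_t$ is the smallest, then all zeros of $\chi_t$ are below $\xi_t$, and*

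$$
\int_{[a_+,\xi_t)}\Big(\frac{p_t(x)}{x-\xi_t}\Big)^2d\mu\ \ge\ \frac{\Lambda_t^2}2 . \tag{3.2}
$$

*The mirror image of this statement holds for the largest left shift.*

*Proof.* Let $\theta$ be the largest selected value, and suppose that there is a next larger Ritz value $\xi$. Then $[\tau,\theta]$ contains at least $s_+$ Ritz values. By Lemma 2.1, $[\tau,\theta)$ contains at least $s_+-1$ points of $\mathcal S$. Hence every point of $\mathcal S$ in $(\theta,\xi)$ is at least $a_+$. Such a point exists, so $\xi>a_+$. The same argument applies below the selected values. This proves the first assertion and shows that $\xi=\xi_t$.

The polynomial $f=q_t^2/((x-\theta)(x-\xi))$ has integral zero, because $q_t\perp\mathcal V_t$. It is nonpositive on $(\theta,\xi)$ and nonnegative elsewhere, and $|f|\ge q_t^2$ on $[0,1]$. Thus $\int_{(\theta,\xi)}|f|\,d\mu\ge1/2$. Since $|f|\le\Lambda_t^{-2}\big(p_t/(x-\xi)\big)^2$ on $[0,1]$, we obtain (3.2). The left side is symmetric. ∎

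Put $W=w+\delta/2$. For a shift $\xi$ define

$$
\varphi_+(\xi)=\frac1W\int_\alpha^{\beta+\delta/2}\frac{dy}{\xi-y},\qquad 
\varphi_-(\xi)=\frac1W\int_{\alpha-\delta/2}^{\beta}\frac{dy}{y-\xi}.
$$

**LEMMA 3.3.** *Let $x\in[\alpha,\beta]$ and $g\ge\beta+\delta$. Let $\xi\ne g$ be a left shift, or a right shift with $\xi-\beta\ge0.9\,(g-\beta)$. Then*

$$
\log\Big|\frac{\xi-x}{\xi-g}\Big|\ \ge\ (g-x)\,\varphi_+(\xi).
$$

*Proof.* If $\xi<\alpha$ or $\xi>g$, the left side equals $\int_x^g dy/(\xi-y)$. The integrand increases on $[\alpha,g]$, so its mean over $[x,g]$ is at least its mean over $[\alpha,\beta+\delta/2]$.

In the remaining case, rescale so that $\beta=0$ and $g=1$. Then $0.9\le\xi<1$ and $\delta\le1$. Let $I$ be the mean of $1/(\xi-y)$ over $[x,1/2]$. Monotonicity of the integrand gives $\varphi_+(\xi)\le I\le 5/2$. Since $\log4>5/4$,

$$
\log\frac{\xi-x}{1-\xi}=\Big(\frac12-x\Big)I+\log\frac{\xi-1/2}{1-\xi}\ \ge\ \Big(\frac12-x\Big)I+\log4\ \ge\ (1-x)I. \qquad ∎
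$$

The next lemma takes the place of monotonicity of the Ritz values.

**LEMMA 3.4.** *Let $h_*>0$, $E=(s+2)\log(21/\delta)$ and $Z=h_*+E$. If $\min_{[\alpha,\beta]}h_t\le h_*$ for $t=1,\dots,T$, then the shifts of these cycles satisfy*

$$
\sum_\xi\varphi_+(\xi)\le\frac{11Z}\delta,\qquad \sum_\xi\varphi_-(\xi)\le\frac{11Z}\delta . \tag{3.3}
$$

*Proof.* By symmetry it suffices to prove the first inequality. Left shifts have $\varphi_+<0$. We may therefore drop the cycles after the last right shift, and assume that cycle $T$ has a right shift.

Let $b_k=\beta+\delta(21/20)^k$ for $k\ge-1$. At most $20/\delta$ of the intervals $[b_k,b_{k+1})$ with $k\ge0$ meet $[0,1]$, and they cover $[a_+,1]$. By (3.2), each cycle $t$ with a right shift has an index $k(t)\ge0$ such that

$$
\int_{J_t}\Big(\frac{p_t}{x-\xi_t}\Big)^2d\mu\ge\frac{\delta}{40}\Lambda_t^2,\qquad J_t=[b_{k(t)},b_{k(t)+1})\cap(-\infty,\xi_t). \tag{3.4}
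$$

In particular, $b_{k(t)}<\xi_t$.

We now go backwards in time from $T$. From a cycle $t$, pass to the last earlier cycle that has a right shift below $b_{k(t)-1}$, or to $0$ if there is none. This gives $0=t_0<t_1<\dots<t_r=T$. With $k_i=k(t_i)$, the construction has two properties.

- All right shifts of the cycles $t_{i-1}+1,\dots,t_i$ are at least $b_{k_i-1}$.
- For $i\ge2$ we have $b_{k_{i-1}}<\xi_{t_{i-1}}<b_{k_i-1}$, and hence $k_i\ge k_{i-1}+2$.

The zeros of $\chi_{t_{i-1}}$ are thus below $b_{k_i-1}$, at distance at least $\delta/21$ from $J_{t_i}$. Consequently,

$$
\int_{J_{t_i}}p_{t_{i-1}}^2\,d\mu\le(21/\delta)^{2s}\Lambda_{t_{i-1}}^2, \tag{3.5}
$$

and this is also true for $i=1$.

Write $p_{t_i}=(x-\xi_{t_i})\,U_i\,p_{t_{i-1}}$. By (3.4) and (3.5), there is a point $g_i\in J_{t_i}$ with

$$
|U_i(g_i)|\ \ge\ \Big(\frac\delta{40}\Big)^{1/2}\Big(\frac\delta{21}\Big)^s\frac{\Lambda_{t_i}}{\Lambda_{t_{i-1}}}.
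$$

For $x\in[\alpha,\beta]$ we have $|x-\xi_{t_i}|\ge\delta$, and therefore

$$
h_{t_i}(x)-h_{t_{i-1}}(x)\ \ge\ \log\Big|\frac{U_i(x)}{U_i(g_i)}\Big|-(E-2).
$$

Let $\delta_i=g_i-\beta$, and let $S_i$ be the sum of $\varphi_+$ over the shifts of the cycles $t_{i-1}+1,\dots,t_i$. Since $(20/21)^2>0.9$, Lemma 3.3 applies with $g=g_i$ to every zero of $U_i$. The remaining shift $\xi_{t_i}$ exceeds $g_i$, so $\varphi_+(\xi_{t_i})\le2/\delta_i$. Using $g_i-x\ge\delta_i$, we get

$$
h_{t_i}(x)-h_{t_{i-1}}(x)\ \ge\ (g_i-x)\Big(S_i-\frac E{\delta_i}\Big),\qquad x\in[\alpha,\beta]. \tag{3.6}
$$

Put $F_i=\min_{x\in[\alpha,\beta]}h_{t_i}(x)/(g_i-x)$. The hypothesis gives $F_i\le h_*/\delta_i$. The $g_i$ increase, so for $i\ge2$ and $x\in[\alpha,\beta]$,

$$
\frac{h_{t_{i-1}}(x)}{g_i-x}\ \ge\ \min\{F_{i-1},0\}\ \ge\ F_{i-1}-\frac{h_*}{\delta_{i-1}}.
$$

Now (3.6) yields $S_1\le F_1+E/\delta_1$ and

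$$
S_i\le F_i-F_{i-1}+\frac{h_*}{\delta_{i-1}}+\frac E{\delta_i},\qquad i\ge2.
$$

Summation gives $\sum_iS_i\le Z\sum_i1/\delta_i$. Finally, $\delta_i\ge\delta(21/20)^{2(i-1)}$, so $\sum_i1/\delta_i\le 441/(41\delta)<11/\delta$. ∎

**LEMMA 3.5.** *Let $G_t(z)=\int q_t^2\,d\mu/(x-z)$. For $t\ge1$ and $z\in\mathbb C\setminus[0,1]$,*

$$
\frac{|q_t(z)|^2}{|G_t(z)|}\ \ge\ \Big(C_d\big(|z|+|z-1|\big)^2-1\Big)\frac{|q_{t-1}(z)|^2}{|G_{t-1}(z)|}.
$$

*Proof.* For $z\notin[0,1]$ there is a unimodular $\epsilon$ with $\operatorname{Re}\big(\epsilon/(x-z)\big)>0$ for all $x\in[0,1]$. Hence $G_t(z)\neq0$. The zeros of $q_t$ lie in $[0,1]$. So

$$
R=\frac{q_t^2\,G_{t-1}}{q_{t-1}^2\,G_t}
$$

is analytic outside $[0,1]$, with a pole of order at least $2d$ at infinity.

Put $\tilde G(z)=\int q_{t-1}q_t\,d\mu/(x-z)$. As a polynomial in $x$, the quotient $\big(q_t(x)q_{t-1}(z)-q_{t-1}(x)q_t(z)\big)/(x-z)$ lies in the complexification of $\mathcal V_t$. It is therefore orthogonal to $q_t$. This gives $q_{t-1}G_t=q_t\tilde G$, and so $R=G_{t-1}G_t/\tilde G^2$.

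The vectors $q_{t-1}$ and $q_t$ are orthonormal. Hence the complex symmetric matrix

$$
\epsilon\begin{bmatrix}G_{t-1}(z)&\kappa\tilde G(z)\\ \kappa\tilde G(z)&G_t(z)\end{bmatrix}
$$

has positive definite real part for $\kappa=1$, and then also for $0\le\kappa\le1$. It is thus nonsingular, which means that $R(z)\ne\kappa^2$. We conclude that $R$ maps $\mathbb C\setminus[0,1]$ into itself.

The Green function of this domain with pole at infinity is $\psi(z)=\operatorname{arcosh}(|z|+|z-1|)$. The function $\psi\circ R-2d\,\psi$ is harmonic, is bounded below near infinity, and has nonnegative lower limits on $[0,1]$. By the minimum principle it is nonnegative. Therefore $1+2|R|\ge\cosh(2d\psi)$, that is, $|R|\ge\cosh^2(d\psi)-1$. ∎

*Proof of Theorem 3.1.* Put $h_*=\log\big((2/\gamma)^s/(c\cdot tol)\big)$.

We first show that $h_t(a)\ge h_*$ implies $\tan\angle(v_a,\mathcal V_t)\le tol$ for a wanted $a$. Write $\chi_t=\chi'\chi''$, where the monic factor $\chi''$ collects the zeros at distance less than $\gamma/2$ from $a$. Let $\ell=\deg\chi''$ and $f=p_t\chi'$. Then

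$$
|(f,v_a)|\ \ge\ c\,|p_t(a)|\,(\gamma/2)^{s-\ell}\ \ge\ \Lambda_t(2/\gamma)^\ell/tol .
$$

For $\ell=0$ this contradicts $\|f\|=\Lambda_t$. So $\ell\ge1$ and $f\in\mathcal V_t$. At the other points of $\mathcal S$ we have $|\chi''|\ge(\gamma/2)^\ell$. The part of $f$ orthogonal to $v_a$ therefore has norm at most $\Lambda_t(2/\gamma)^\ell$, which proves the claim.

Now suppose that the conclusion of the theorem fails in the cycles $1,\dots,T$. In each of them some wanted $a$ has $h_t(a)<h_*$, so (3.3) holds. The remaining argument is symmetric under reflection, and we assume $\omega=\beta$.

For a shift $\xi$, let $u$ be its distance from $[\alpha,\beta]$, and let $\varphi=\varphi_++\varphi_-$. Then

$$
\varphi(\xi)=\frac{\delta}{2W}\int_\alpha^{\beta+\delta/2}\frac{dy}{(\xi-y)(\xi-y+\delta/2)}\ \ge\ \frac{\delta}{2u(u+W)} . \tag{3.7}
$$

The inequality follows by replacing the denominator by the square of its factor of larger modulus. By (3.3),

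$$
\sum_\xi\frac1{u(u+W)}\le\frac{44Z}{\delta^2}. \tag{3.8}
$$

Next we bound the sum of $1/u$. For a right shift, $\varphi_+\ge1/(u+W)$ and $W\le\omega$, so

$$
\frac1u=\frac1{u+W}+\frac W{u(u+W)}\le\varphi_++\frac{2\omega}\delta\varphi .
$$

For a left shift, $\xi>0$ gives $u+W\le3\omega/2$, so $1/u\le3\omega\varphi/\delta$. Moreover, $0<y-\delta/2-\xi\le\omega$ in the integral (3.7), so $-\varphi_+\le2\omega\varphi/\delta$. Thus $1/u\le\varphi_++5\omega\varphi/\delta$ for every shift, and (3.3) gives

$$
\sum_\xi\frac1u\le\frac{121\,\omega Z}{\delta^2}. \tag{3.9}
$$

Choose a wanted $a$ with $h_T(a)<h_*$, and put

$$
\eta=\max\{W,\ 2\sqrt\omega/d,\ 2/d^2\},\qquad z=a+\mathrm i\eta .
$$

Then $\delta/2\le\eta\le2$. Since $a\le\omega$,

$$
|z|+|z-1|\ \ge\ 1+|z|-a\ \ge\ 1+\frac{\eta^2}{2\omega+\eta}\ \ge\ 1+\frac1{d^2}.
$$

As $C_d(1+d^{-2})\ge2$, the factor in Lemma 3.5 is at least $3$. With $|G_0(z)|\le1/\eta$ and $|G_T(z)|\ge\operatorname{Im}G_T(z)\ge\eta/5$, we obtain

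$$
3^T\frac{\delta^2}{20}\ \le\ |q_T(z)|^2\ \le\ e^{2h_*}\,5^s\prod_\xi\Big(1+\frac{\eta^2}{u^2}\Big).
$$

Hence $T\le2Z+\sum_\xi\log(1+\eta^2/u^2)$.

For $x\ge0$ we have $\log(1+x^2)\le\min\{x,x^2\}\le2x^2/(1+x)$. By (3.8), (3.9) and $\eta\ge W$, the last sum is at most $\min\{88\eta^2,\,121\eta\omega\}\,Z/\delta^2$. For the three possible values of $\eta$, this minimum is at most $88W^2$, $352\,\omega/d^2$ and $242\,\omega/d^2$, respectively. Since $Z\ge1$,

$$
T+1\le\Big[352\frac{\omega}{d^2\delta^2}+88\Big(1+\frac w\delta\Big)^2\Big]Z .
$$

Finally, $Z$ is at most the second factor in (3.1), because $\gamma\le\delta$. ∎

**REMARK 3.6.** Eigenpairs can be read off at the cycle given by the theorem. For each wanted $a$, some unit $y\in\mathcal V_t$ has $\|(A-aI)y\|\le L\,tol$. Hence some Ritz value $\theta$ satisfies $|\theta-a|\le L\,tol$. Let $x$ be the unit vector of $\mathcal V_t$ that minimizes $\|(A-\theta I)x\|$, which is the refined Ritz vector of Jia [9]. Its residual is at most $2L\,tol$. For the LREP, the vector $z$ with blocks $x$ and $Mx/\sqrt\theta$ satisfies

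$$
\mathbf Hz-\sqrt\theta\,z=\begin{bmatrix}(A-\theta I)x/\sqrt\theta\\ 0\end{bmatrix}.
$$

The refined vector is used only for output, because a second Ritz value close to $a$ can spoil the individual Ritz vectors.

**REMARK 3.7.** Theorem 3.1 bounds the first cycle at which the tolerance is met, which is what a stopping test needs. We do not claim that the error stays below the tolerance if the iteration is continued. Nothing is claimed for $a_-$ and $a_+$ themselves. A single interior eigenvalue can be computed with $s=3$ and $m=4$.

## 4. Thick restarting with harmonic Ritz vectors

We now turn to the harmonic restart [4, 12, 18] with a target $\tau$ that is not an eigenvalue of $A$.

**ALGORITHM 2 (harmonic restart).**

1. Choose $v$, $\tau$, and integers $s,d\ge1$. Put $m=s+d$.
2. Extend the current Krylov subspace to a search space $\mathcal V_t$ of dimension $m$.
3. Compute its harmonic Ritz values $\theta_j$ and the numbers $\nu_j=1/(\theta_j-\tau)$. Select $s$ of them.
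4. Continue in Step 2 from the span of the selected harmonic Ritz vectors.

We say that a run has an *eventually fixed split* if, from some cycle on, it selects the $s_-$ smallest and the $s_+$ largest $\nu_j$ for fixed $s_\pm\ge0$ with $s_-+s_+=s$. These are the nearest harmonic Ritz values on each side of $\tau$, whenever that many exist.

**THEOREM 4.1.** *Let $a$ be an eigenvalue of $A$, let $L$ be the length of the spectral interval of $A$, and let $\Delta>0$. Suppose that*

(i) *every closed subinterval of the spectral interval of length $L/(16d^2)$ contains more than $s$ distinct eigenvalues;*

(ii) *each of $[a-\Delta,a)$ and $(a,a+\Delta]$ contains more than $s$ distinct eigenvalues.*

*Then for almost every $v$, every run of Algorithm 2 with an eventually fixed split has $v_a\notin\mathcal V_t$ for all $t$, and*

$$
\liminf_{t\to\infty}\frac1t\log\tan\angle(v_a,\mathcal V_t)\ \ge\ -\frac{32\,d^4\Delta^2}{L^2}. \tag{4.1}
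$$

Steps 3 and 4 of the proof adapt known arguments for restarts that keep no extra vectors. The monotonicity in Step 3 is due to Forsythe [8]; see [16] for minimal residual methods. Step 4 follows [7, Lemma 2.1].

*Proof.* Shift so that $\tau=0$. For almost every $v$, the set $\mathcal S$ is the whole spectrum. Let $P_t$ and $\chi_t$ be the products of the factors $1-\nu_jx$ over the discarded and the selected values of cycle $t$, respectively. Put $p_t=P_1\cdots P_t$. Lemma 2.1, applied to $A^{-1}$ and the vector $A^mp_{t-1}(A)v$, shows inductively that $\mathcal V_t=p_{t-1}\mathbb P_{m-1}$ and

$$
r_t:=p_t\chi_t\ \perp\ x\,p_{t-1}\mathbb P_{m-1}. \tag{4.2}
$$

*Step 1: for almost every $v$, no $p_t$ vanishes at an eigenvalue.* Let $\Omega$ be the set of nonnegative weights on the spectrum with more than $m$ positive entries. By Lemma 2.1, multiplication by $P_t^2$ keeps the weights in $\Omega$. The $\nu_j$ are simple, so they depend analytically on the weights near each point of $\Omega$.

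Fix an eigenvalue $a'$, a number $t$, and the positions of the selected values among the ordered $\nu_j$ in each of the first $t$ cycles. As a function of the initial weights, $p_t(a')$ is then continuous on $\Omega$ and analytic on the open orthant. It is nonzero for weights supported on exactly $m+1$ points including $a'$, since such a support cannot shrink. Its zero set is therefore null. There are only countably many choices, so the claim follows.

*Step 2: reduction to a restart without kept vectors.* The selected vectors lie in $\mathcal V_{t+1}$. By interlacing, once the split is fixed, each selected $\nu_j$ is monotone in $t$. It is also bounded. Hence $\chi_t$ tends to a polynomial $\chi$ with $\chi(0)=1$, and $\varepsilon_t=|\chi_{t+1}-\chi_t|$ is summable. Here $|\cdot|$ is a fixed norm on the coefficients.

Let $\mathcal S'=\{x\in\mathcal S:\chi(x)\ne0\}$. This set omits at most $s$ points of $\mathcal S$. For large $t$, the measure $\mu_t=\chi_t\chi\,\mu$ is positive with support $\mathcal S'$, and $\mu_{t+1}=(1+O(\varepsilon_t))\mu_t$ at each point. Let $\pi_t$ be $p_{t-1}^2\mu_t$ normalized to mass one, and let $\rho_t=\int P_t^2\,d\pi_t$. Testing (4.2) with multiples of $\chi$ gives

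$$
\int P_tf\,d\pi_t=\rho_tf(0)\qquad(f\in\mathbb P_d). \tag{4.3}
$$

Taking $f=1$ shows that $0<\rho_t\le1$. By construction,

$$
\pi_{t+1}=(1+O(\varepsilon_t))\,\rho_t^{-1}P_t^2\,\pi_t. \tag{4.4}
$$

*Step 3: $\rho_t$ converges.* Let $Q_t=P_tP_{t+1}/\rho_t$. By (4.3), $\int Q_t\,d\pi_t=1$. By (4.4),

$$
V_t:=\int(Q_t-1)^2d\pi_t=(1+O(\varepsilon_t))\frac{\rho_{t+1}}{\rho_t}-1 .
$$

Thus $0\le\log(1+V_t)=\log\rho_{t+1}-\log\rho_t+O(\varepsilon_t)$. Since $\rho_t\le1$, summation shows that $\sum_t V_t<\infty$ and that $\rho_t$ has a limit $\rho>0$.

Every limit point of $\pi_t$ has more than $d$ atoms. Otherwise some $f\in\mathbb P_d$ with $f(0)=1$ vanishes on them, and (4.3) gives $\rho_t\le\int f^2d\pi_t\to0$ along a subsequence. By compactness, the $L^2(\pi_t)$ norms on $\mathbb P_d$ are uniformly equivalent to $|\cdot|$. In particular, the $P_t$ are bounded.

*Step 4: $Q_t$ converges.* Let $D=P_t-P_{t+2}$, so that $D(0)=0$. By (4.3) and (4.4),

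$$
\int D^2d\pi_{t+2}=\int DP_t\,d\pi_{t+2}=\frac{\rho_t}{\rho_{t+1}}\int DP_tQ_t^2\,d\pi_t+O\big((\varepsilon_t+\varepsilon_{t+1})|D|\big).
$$

Insert $Q_t^2=(Q_t-1)^2+2Q_t-1$. The first term contributes $O(V_t|D|)$, and the last contributes zero by (4.3). For the middle term,

$$
\int DP_tQ_t\,d\pi_t=\int DP_{t+1}\,d\pi_{t+1}+O(\varepsilon_t|D|)=O(\varepsilon_t|D|).
$$

Hence $|P_t-P_{t+2}|=O(V_t+\varepsilon_t+\varepsilon_{t+1})$, which is summable. So $P_{2t}$ and $P_{2t+1}$ converge, and $Q_t$ tends to some $Q\in\mathbb P_{2d}$.

For $x\in\mathcal S'$, the masses $\pi_t(\{x\})$ are positive by Step 1 and at most one, and $\pi_{t+2}(\{x\})/\pi_t(\{x\})\to Q(x)^2$. Therefore $|Q(x)|\le1$ on $\mathcal S'$.

*Step 5: the angle.* By (4.2), $r_t$ has the least norm among the vectors $p_{t-1}f$ with $f\in\mathbb P_m$ and $f(0)=1$. Take the $f$ that vanishes at the $m$ points of $\mathcal S$ where $p_{t-1}$ is largest in modulus. It follows that $|p_{t-1}(x)|\ge c_1\|r_t\|$ at $m+1$ points $x\in\mathcal S$, with $c_1>0$ independent of $t$. A polynomial in $\mathbb P_{m-1}$ is determined by its values at $m$ of these points other than $a$. There are finitely many such sets of points, so for some $c_2>0$ and all $t$,

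$$
\tan\angle(v_a,\mathcal V_t)\ \ge\ c_2\frac{\|r_t\|}{|p_{t-1}(a)|}>0 .
$$

Again by (4.2), $\|r_t\|^2=\int p_t^2\,d\mu_t$, so $\|r_{t+2}\|/\|r_t\|\to\rho$. Also $p_{t+1}(a)/p_{t-1}(a)\to\rho\,Q(a)$. The left side of (4.1) is thus at least $-\frac12\log\max\{1,|Q(a)|\}$.

*Step 6: the size of $Q(a)$.* Let $\|\cdot\|_\infty$ be the maximum norm on the spectral interval. Markov's inequality states that $\|f'\|_\infty\le8d^2\|f\|_\infty/L$ for $f\in\mathbb P_{2d}$. By (i), every point of the interval is within $L/(16d^2)$ of $\mathcal S'$. Hence $\|Q\|_\infty\le1+\|Q\|_\infty/2$, so $\|Q\|_\infty\le2$ and $\|Q''\|_\infty\le128d^4/L^2$. By (ii), $\mathcal S'$ has a point within $\Delta$ on each side of $a$. Linear interpolation between these two points gives $|Q(a)|\le1+64d^4\Delta^2/L^2$, and (4.1) follows. ∎

**REMARK 4.2.** The two proofs show where the difference comes from. The harmonic restart ends up repeating one polynomial of degree $2d$, whose curvature is limited by Markov's inequality. Ritz shifts lie inside the spectral interval, and by Lemma 3.4 those on the long side of the target must be balanced by shifts on the short side. The latter are within distance $\omega$ of the wanted eigenvalues. This is how $\omega$ enters (3.9) and (3.1).

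**REMARK 4.3.** Theorem 4.1 bounds the angle to the whole search space, so no choice of output vector can improve it. It concerns the harmonic projection for $A=KM$, which respects the pairing $\pm\lambda$. It makes no statement about a harmonic method applied to $\mathbf H$ itself with a nonzero target.

## 5. Examples

Both examples are analytical. For a wanted eigenvalue $a$, let $T_R$ and $T_H$ be the first cycles at which Algorithms 1 and 2, respectively, reach $\tan\angle(v_a,\mathcal V_t)\le tol$.

**EXAMPLE 5.1 (separation).** Let (1.1) have the positive eigenvalues $1,2,\dots,n$, so that $A$ has the eigenvalues $1,4,\dots,n^2$. Let $s_-\ge1$, $s_+\ge2$, $j\ge s+2$, and $n\ge\max\{2j,\,33d^2(s+1)\}$. We seek $a=j^2$ with a target in $((j-1)^2,j^2)$.

In Theorem 3.1 we have $w=0$, $\delta\ge j$, $\omega\le j^2$ and $L=n^2-1$. Consecutive eigenvalues of $A$ differ by less than $2n$, so (i) of Theorem 4.1 holds. Condition (ii) holds with $\Delta=3j(s+1)$. Hence, for almost every $v$ and every eventually fixed harmonic split,

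$$
\limsup_{tol\to0}\frac{T_R}{\log(1/tol)}\le\frac{352\,n^2}{d^2}+88,\qquad
\liminf_{tol\to0}\frac{T_H}{\log(1/tol)}\ge\frac{(n^2-1)^2}{288\,d^4j^2(s+1)^2}.
$$

For fixed $j$, $s$ and $d$, these bounds are of order $n^2$ and $n^4$.

Moderately longer harmonic cycles do not close the gap. For fixed $j$ and $s=3$, the Ritz restart with $m=4$ takes $O(n^2)$ products with $K$ and $M$ per digit. The harmonic restart takes $\Omega(n^{5/2})$ for every $d\le\sqrt{n/132}$.

**EXAMPLE 5.2 (sharpness at the center).** Shift so that $\tau=0$. Let $\mathcal S=\{\pm1,\pm3,\dots,\pm(n-1)\}$ with $n$ even and sufficiently large, and let $\mu$ be even. Take $s_-=s_+\ge2$, $d$ even, and $a=1$. Then $\delta=s-2$, and (ii) holds with $\Delta=2s+2\le5\delta$.

Run Algorithm 2 from $A^{-1}v$ with the split $s_-=s_+$. Inductively, $r_t/p_{t-1}$ is even. By (4.2) it is orthogonal to $\mathbb P_{m-2}$ with respect to $p_{t-1}^2\mu$, and by parity also to $x^{m-1}$. Its zeros are therefore the Ritz values of Algorithm 1 started from $v$. The two runs have the same shifts, and their search spaces differ by the factor $A$. The tangents of their angles to $v_a$ thus agree up to constant factors.

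The proof of Theorem 4.1 applies to almost every even $\mu$. In Step 1 one uses a symmetric support of $m+2$ points, which cannot shrink because it would lose two points at once. In Step 6, two applications of Bernstein's inequality give $Q''=O(d^2/L^2)$ on the middle half of the interval. Hence, with an absolute constant $c_0>0$,

$$
\liminf_{tol\to0}\frac{T_R}{\log(1/tol)}\ \ge\ c_0\frac{L^2}{d^2\delta^2}.
$$

Here $\omega$ is about $L/2$, so the leading term of (3.1) is attained up to a constant factor.

## 6. Conclusions

In exact arithmetic, thick restarting with ordinary Ritz vectors finds the interior eigenvalues present in any initial vector, provided that one extra Ritz vector is kept on each side of the target. Theorem 3.1 bounds the number of cycles explicitly, and the order of its leading term is attained at the center of the spectrum. Near an end of a wide and sufficiently dense spectrum, Theorem 4.1 shows that the harmonic restart with a fixed cycle length and an eventually fixed split is asymptotically slower for almost every initial vector, by a factor that can be arbitrarily large. We have not determined whether (3.1) is also sharp near an end of the spectrum, or how rounding errors affect the comparison.
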